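\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bff}{\mathbf f}
\newcommand{\cE}{\mathcal E}
\newcommand{\hN}{\widehat N}
\newcommand{\hS}{\widehat S}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\tl}{\widetilde\lambda}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\Loc}{Loc}

\title{Oracle Tuning of Kernel Ridge Regression:\\
$(\log\log n)^2$ Solves Are Necessary and Sufficient}
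\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression, with or without random features, is tuned by solving ridge systems along a grid of regularization parameters. Rules with oracle guarantees use grids of at least order $\log n$ for $n$ observations. We determine how many solves are really needed. We give a fully data-driven rule that uses $O((\log\log n)^2)$ solves. For every kernel and target, and noise of unknown constant variance, its error is at most $1+o(1)$ times that of the best ridge fit in hindsight, plus $(\log\log n)^{O(1)}/n$. A version for heteroscedastic noise carries over to random design and attains the minimax rate with the oracle random feature budget.

The number of solves is optimal. With $c(\log\log n)^2$ solves, any procedure loses a factor larger than every power of $\log n$ on some fixed design, even if it chooses the right-hand sides adaptively and returns an arbitrary estimator. For the weaker goal of adapting to polynomial source and capacity conditions, the exact order is $\log\log n$. The lower bounds rest on a masking principle: a solve carries almost no information about the spectrum far from its own regularization parameter, even in exact arithmetic.
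\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) reduces nonparametric regression to a linear system, and it is minimax optimal under source and capacity conditions \cite{CD}. Random features \cite{RR07} shrink that system, and the resulting estimator (KRR-RF) keeps the optimal rate \cite{RR17}. Both statements presuppose a regularization parameter $\lambda$ that depends on unknown quantities. Choosing it from data means solving the system repeatedly.

Wang, Chen and Wang \cite{WCW} took up the cost of this step for KRR-RF. Building on Lin \cite{Lin}, they replaced the all-pairs comparisons of Lepskii's method by comparisons of neighbors. Their path has order $n/\log n$ candidates for a fixed subdivision step, and their rate loses a power of $\log n$. Their threshold contains a constant from the proof, whose data-driven calibration they leave open. Since each candidate costs a solve, their work raises a basic question: \emph{how many solves does it take to tune ridge regression?}

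\paragraph*{Related literature on the cost of parameter selection.}
Lepskii-type rules \cite{Lep,DPR,BMM} compute an estimator at every point of a geometric grid. Mallows' $C_p$ and generalized cross-validation are asymptotically optimal when minimized globally \cite{Li,Kneip}. For Gaussian noise of known variance, aggregation along the path even has constant regret \cite{BY}. Global minimization again calls for a grid, since cross-validation criteria can have several local minima \cite{SFUB}. The discrepancy principle can be run by bisection, but its risk bound has an $n^{-1/2}$ remainder \cite{CW}. Multiscale versions remove that remainder by testing many resolutions at a known noise level \cite{Jahn,NM}; the rule of Nguyen and M\"ucke \cite{NM} also selects the number of features. Doubly logarithmic bisection is familiar from trust-region problems \cite{Ye} and step-size selection \cite{CH}. Lower bounds are known for sequential access to singular vectors \cite{BHR} and for reading kernel entries at a given $\lambda$ \cite{FWY}. We know of no earlier lower bound on the number of solves needed for tuning, and of no oracle inequality for all kernels with $o(\log n)$ solves and a nearly parametric remainder.

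\paragraph*{Contribution.}
We show that oracle tuning takes $\Theta((\log\log n)^2)$ solves. With a large constant in front, the ratio to the best fit tends to one (Theorem~\ref{th:up}). With a small constant, it exceeds every power of $\log n$ (Theorem~\ref{th:low}). Minimax rates take $\Theta(\log\log n)$ solves, and any bounded number of solves loses a power of $n$ (Theorem~\ref{th:rate}). Our rules need no noise level, threshold constant or validation sample. In the setting of \cite{WCW} they settle the calibration question and remove the logarithmic loss when the capacity exponent is positive (Corollary~\ref{cor}).

\section{Preliminaries}

\subsection{Kernel Ridge Regression with Random Features}

Let $(x_i,y_i)_{i\le n}$ be the data, and let $\phi_M$ be a feature map with $\|\phi_M(x)\|\le1$. For KRR-RF, $\phi_M(x)=M^{-1/2}(\phi(x,\omega_j))_{j\le M}$, where $|\phi|\le1$ after rescaling, the $\omega_j$ are i.i.d., and $K(x,x')=\E\,\phi(x,\omega)\phi(x',\omega)$. For exact KRR, $\phi_M(x)=K(\cdot,x)$. Put
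\[
\Phi=n^{-1/2}(\phi_M(x_1),\dots,\phi_M(x_n)),\qquad
\widehat\Sigma=\Phi\Phi^T,\qquad G=\Phi^T\Phi .
\]
The ridge estimator is $f_\lambda=u_\lambda^T\phi_M$ with $u_\lambda=n^{-1/2}\Phi(G+\lambda I)^{-1}y$. Its vector of fitted values is $H_\lambda y$, where $H_\lambda=G(G+\lambda I)^{-1}$.

\subsection{Assumptions and the Oracle Benchmark}

Until Theorem~\ref{th:pop} we condition on the inputs and the features.

\begin{assumption}\label{a1}
The matrix $G$ is positive semidefinite and $G_{ii}\le1/n$ for all $i$.
\end{assumption}

\begin{assumption}\label{a2}
We observe $y=\bff+\varepsilon\in\R^n$. The $\varepsilon_i$ are independent and centered, and $(\E|\varepsilon_i|^p)^{1/p}\le\sigma p$ for all $p\ge2$.
\end{assumption}

Neither $\sigma$ nor the variances $\sigma_i^2=\E\varepsilon_i^2$ are known. Define
\begin{gather*}
\Loss(\lambda)=\|H_\lambda y-\bff\|^2,\qquad \RSS(\lambda)=\|(I-H_\lambda)y\|^2,\qquad \cE=\|\varepsilon\|^2,\\
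B(\lambda)=\|(I-H_\lambda)\bff\|^2,\qquad V(\lambda)=\E\|H_\lambda\varepsilon\|^2,\qquad
N(\lambda)=\Tr H_\lambda,\qquad S=1+B+N .
\end{gather*}
Norms are Euclidean, so the mean squared error is $\Loss/n$. The quantity $N$ is the empirical effective dimension, and $S/n$ is the usual bias--variance bound. Unless stated otherwise, $C$ denotes constants that depend only on $\sigma$, and $n$ exceeds such a constant.

\subsection{Counting Solves}

\begin{definition}
A \emph{solve} takes $\lambda>0$ and $v\in\R^n$ and returns $H_\lambda v$ exactly. A \emph{$k$-procedure} is a measurable, possibly randomized algorithm that sees $y$, accesses $G$ only through adaptively chosen solves, and returns any vector $\widehat\bff\in\R^n$. It may use at most $k$ distinct values of $\lambda$, and at most $q=\lfloor(\log_2n)^{1/10}\rfloor$ solves in all.
\end{definition}

A solve is a ridge fit to the responses $v$, and is equivalent to computing $(G+\lambda I)^{-1}v$. Our upper bounds count every solve. Our lower bounds count only distinct values of $\lambda$, so they allow a factorization to be reused many times. They apply in particular to every algorithm with at most $k\le q$ solves.

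\section{Method}

\subsection{Motivation and Key Estimates}

Neighboring fits react only to signal near their own scale, which is why the rules of \cite{Lin,WCW} walk along the path. However, a single overfitted estimator can rule out signal over a long stretch. At effective dimension $N$, the debiased residual sum of squares has fluctuations of order $\sqrt N$ about $\cE+B$. It therefore detects every bias that matters at dimensions between $N^{3/4}$ and $N$, and $O(\log\log n)$ such checkpoints cover the whole path.

Let
\[
\Lambda=\{(1+1/\log n)^{-j}:j\ge0\}\cap[n^{-1}\log^2n,\,1],\qquad
\lambda_0=\min\Lambda,\qquad \eta=\tfrac12(\log\log n)^{-1/2}.
\]
Then $|\Lambda|=O(\log^2n)$. Draw one vector $z$ of independent random signs. We use it for a randomized trace \cite{Girard} and for synthetic noise, which in the general version is a wild bootstrap sample \cite{Wu}. There are two versions, with $\circ$ the entrywise product:
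\begin{center}
\begin{tabular}{lll}
\toprule
 & general version & equal-variance version\\
\midrule
dimension $N_*(\lambda)$ & $\Tr H_\lambda$ & $\Tr H_\lambda^2$\\
its estimate $\hN(\lambda)$ & $1+z^TH_\lambda z$ & $1+\|H_\lambda z\|^2$\\
synthetic noise $\widetilde e$ & $z\circ(I-H_\lambda)y$ & $\widehat\sigma z$\\
slack $w(\lambda)$ & $\max\{\hN^{3/4},\hN/\sqrt{n\lambda}\}$ & $\hN^{3/4}$\\
\bottomrule
\end{tabular}
\end{center}
Here $\widehat\sigma^2=\RSS(\lambda_0)/\|(I-H_{\lambda_0})z\|^2$. In both versions $w\le\hN$, and we set
\[
P(\lambda)=\RSS(\lambda)+2\widetilde e^TH_\lambda\widetilde e,\qquad
T(\lambda)=P(\lambda)-\|H_\lambda\widetilde e\|^2 .
\]
These statistics cost at most three solves per value of $\lambda$. Up to the common offset $\cE$, the statistic $P$ estimates the loss and $T$ estimates the bias.

\begin{proposition}\label{p:conc}
Suppose Assumptions \ref{a1}--\ref{a2} hold, with equal $\sigma_i$ if the equal-variance version is used. Let $\delta\in[1/n,1/2]$ and $Z=C_0\log^{13}(\delta^{-1}\log n)$, with $C_0=C_0(\sigma)$ large enough. With probability at least $1-\delta$, at every $\lambda\in\Lambda$,
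\begin{align}
|\hN-N_*|&\le\eta N_*+Z,\label{e:N}\\
|T-\cE-B|+|P-\cE-\Loss|+|\Loss-B-V|&\le\eta(B+w)+Z,\label{e:T}\\
|\RSS-\cE|&\le CS+Z.\label{e:R}
\end{align}
\end{proposition}

The next inequality bounds the discrepancy used in \cite{WCW} by an increment of one monotone scalar function. It will take us from in-sample error to population error.

\begin{proposition}\label{p:path}
For $0<\lambda\le\nu$, we have
$n\|(\widehat\Sigma+\lambda I)^{1/2}(u_\lambda-u_\nu)\|^2\le\RSS(\nu)-\RSS(\lambda)$.
\end{proposition}

\subsection{The Checkpoint Rule}

Put $\Loc(s)=\min\{\lambda\in\Lambda:\hN(\lambda)\le s\}$, left undefined if this set is empty. Since $\hN$ is nonincreasing, bisection evaluates $\Loc$ with $O(\log\log n)$ solves.

\begin{algorithm}[ht]
\caption{Checkpoint rule}\label{alg}
\begin{algorithmic}[1]
\State Set $\mu_0=\lambda_0$, and $\mu_{j+1}=\Loc(w(\mu_j)/2)$ for as long as this is defined.
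\State Set $\widehat\cE=\min_j\{T(\mu_j)+\eta w(\mu_j)\}$. Call $\lambda$ \emph{accepted} if $T(\lambda)\le\widehat\cE+\hN(\lambda)$.
\State If $1$ is accepted, set $\tl=1$. Otherwise bisect in $\Lambda$ between the minimizing checkpoint, which is accepted, and $1$. This gives an accepted $\tl$ whose upper neighbor is not accepted.
\State Set $\hS=\hN(\tl)$. Let $\mathcal K$ consist of $\tl$ and all defined $\Loc(i\eta\hS)$, $1\le i\le\lceil\eta^{-2}\rceil$.
\State \Return a minimizer $\hl$ of $P+\eta\hN$ over $\mathcal K$.
\end{algorithmic}
\end{algorithm}

The \emph{fast rule} uses the general version with deterministic checkpoints. It takes $\mu_{j+1}$ to be the smallest grid point that is at least $\min\{\mu_j^{3/4},\mu_j\sqrt{n\mu_j}\}$, until $1$ is reached. It returns $\tl$ after line~3.

\subsection{Comparison with Grid-Based Selection}

\begin{table}[ht]
\centering
\caption{Number of solves used by different selection rules.}\label{tab}
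\begin{tabular}{lll}
\toprule
Rule & Order of the number of solves & Guarantee\\
\midrule
Neighboring rule \cite{WCW} & up to $n/\log n$ & minimax rate up to logarithms\\
Lepskii rule \cite{BMM} & $\log n$ & minimax rate up to logarithms\\
$C_p$ on a grid & at least $\log n$ & oracle inequality\\
Fast rule & $\log\log n$ (optimal) & minimax rate\\
Checkpoint rule & $(\log\log n)^2$ (optimal) & oracle inequality, ratio $1+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope of the cost model]
Table~\ref{tab} charges each candidate its own solve, as \cite{WCW} does. This suits black-box solvers, and problems where a sparse factorization or a preconditioned solve is affordable but an eigendecomposition is not. Diagonalizing $G$, reading its entries, computing exact traces and fitting subsamples lie outside the model. Our rules use none of these operations, and our lower bounds do not cover them.
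\end{remark}

\section{Theory}

Below, $\delta$ and $Z$ are as in Proposition~\ref{p:conc}, and infima are over $\lambda\in[\lambda_0,1]$. The first two theorems form the main result.

\begin{theorem}\label{th:up}
Algorithm~\ref{alg} always uses $O((\log\log n)^2)$ solves. Under Assumptions \ref{a1}--\ref{a2}, each of the following holds with probability at least $1-\delta$.

(a) If all variances equal an unknown $\sigma_0^2>0$, the equal-variance version satisfies
\[
\Loss(\hl)\le(1+C\eta)\inf_\lambda\Loss(\lambda)+CZ .
\]
Here the constants may also depend on $\sigma_0$.

(b) For arbitrary variances, the general version satisfies
\[
\Loss(\hl)\le\inf_\lambda\{\Loss(\lambda)+C\eta S(\lambda)\}+CZ .
\]
\end{theorem}

Call $(G,\bff)$ \emph{admissible} if Assumption~\ref{a1} holds and $\|\bff\|_\infty\le1$.

\begin{theorem}\label{th:low}
Let $\varepsilon\sim\mathsf N(0,I)$. There is an absolute $c>0$ such that the following holds for all large $n$. For every $k$-procedure with $k\le c(\log\log n)^2$, there is an admissible $(G,\bff)$ for which, with probability at least $1/3$,
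\[
\|\widehat\bff-\bff\|^2\ge\exp\big((\log n)^{1/9}\big)\inf_\lambda\{\Loss(\lambda)+S(\lambda)\}.
\]
\end{theorem}

Since $S\ge1$, this excludes both conclusions of Theorem~\ref{th:up}, even with polylogarithmic factors and remainders.

Polynomial classes are cheaper. Let $\mathcal P(r,\gamma)$ consist of the admissible pairs such that $\bff=G^r\mathbf h$ with $\|\mathbf h\|^2\le n$, and $N(\lambda)\le\lambda^{-\gamma}$ for all $\lambda>0$. These are the source and capacity conditions for the uniform measure on the design.

\begin{theorem}\label{th:rate}
(a) The fast rule uses $O(\log\log n)$ solves. Under Assumptions \ref{a1}--\ref{a2}, with probability at least $1-\delta$,
\[
\Loss(\tl)+S(\tl)\le C\inf_\lambda\{S(\lambda)+N(\lambda^{4/3})^{3/4}\}+CZ .
\]
In particular, $\Loss(\tl)/n=O_\PP(n^{-2r/(2r+\gamma)})$ uniformly on $\mathcal P(r,\gamma)$ whenever $r,\gamma\in(0,1]$ and $2r+\gamma>1$.

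(b) Let $\varepsilon\sim\mathsf N(0,I)$, and fix $\gamma\in(0,1)$ and $0<r_1<r_2\le1$. There is $c\in(0,1)$ such that the following holds for all large $n$ and all $1\le k\le c\log\log n$. For every $k$-procedure there are $r\in[r_1,r_2]$ and $(G,\bff)\in\mathcal P(r,\gamma)$ for which, with probability at least $1/3$,
\[
n^{-1}\|\widehat\bff-\bff\|^2\ge n^{c^k}\,n^{-2r/(2r+\gamma)} .
\]
\end{theorem}

If $k$ is a small enough multiple of $\log\log n$, then $n^{c^k}\ge\exp(\sqrt{\log n})$. So adaptation, even up to logarithmic factors, needs order $\log\log n$ solves, whereas one solve suffices when $r$ and $\gamma$ are known.

\begin{remark}
The square in Theorem~\ref{th:low} is the price of not knowing the spectrum. If the eigenvalues of $G$ are given, we may take $\hN=1+N_*$. Then $\Loc$ is free and Algorithm~\ref{alg} uses $O(\log\log n)$ solves. This is again optimal, because the hard instances for Theorem~\ref{th:rate}(b) share one spectrum.
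\end{remark}

Now let the data be i.i.d.\ with regression function $f_\rho\in L^2(\rho_X)$, whose norm we write $\|\cdot\|_\rho$. Suppose Assumption~\ref{a2} holds given the inputs. Let $L_M$ be the integral operator of the kernel $\phi_M(x)^T\phi_M(x')$, and put
\[
\mathcal B(\lambda)=\|\lambda(L_M+\lambda I)^{-1}f_\rho\|_\rho^2,\quad
\mathcal N_M(\lambda)=\Tr L_M(L_M+\lambda I)^{-1},\quad
\mathcal S=\mathcal B+\frac{1+\mathcal N_M}{n}.
\]

\begin{theorem}\label{th:pop}
Fix the features and any $\lambda\in[\lambda_0,1]$. With probability at least $1-7\delta$, the general version of Algorithm~\ref{alg} satisfies
\[
\|f_{\hl}-f_\rho\|_\rho^2\le\|f_\lambda-f_\rho\|_\rho^2+C\eta\,\mathcal S(\lambda)/\delta+CZ/n
\le C\mathcal S(\lambda)/\delta+CZ/n .
\]
With the same probability, the fast rule satisfies
\[
\|f_{\tl}-f_\rho\|_\rho^2\le C\{\mathcal S(\lambda)+\mathcal N_M(\lambda^{4/3})^{3/4}/n\}/\delta+CZ/n .
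\]
\end{theorem}

\begin{corollary}\label{cor}
Let $L_K$ be the integral operator of $K$. Suppose $f_\rho=L_K^rh$ with $\|h\|_\rho\le R$, and that for all $\lambda>0$
\[
\mathcal N(\lambda):=\Tr L_K(L_K+\lambda I)^{-1}\le Q^2\lambda^{-\gamma},\qquad
\sup_\omega\|(L_K+\lambda I)^{-1/2}\phi(\cdot,\omega)\|_\rho^2\le F\lambda^{-\alpha}.
\]
Here $r,\gamma\in(0,1]$, $\alpha\in[0,1]$ and $2r+\gamma>1$. Let $\beta=\alpha+(2r-1)_+(1+\gamma-\alpha)$, and suppose $M\ge C_Fn^{\beta/(2r+\gamma)}\log n$. Then both rules of Theorem~\ref{th:pop} have excess risk $O_\PP(n^{-2r/(2r+\gamma)})$.
\end{corollary}

This is the feature budget that \cite{RR17,WCW} use when the optimal $\lambda$ is known. The adaptive theorem of \cite{WCW} requires the larger budget attached to the smallest grid value. Its dependence on $\delta$ is polylogarithmic, while ours is polynomial in random design.

\paragraph*{Proof sketch of Theorem~\ref{th:low}.}
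We hide order $\log\log n$ clusters of eigenvalues, of doubly exponentially growing sizes, in a thin background spectrum. A signal may lie just above any cluster. Unless some solve falls near that cluster, the signal cannot be told from the noise inside it. After a random rotation, solves reveal only rational moments of a spectral measure. Moving a cluster far from all poles changes these moments by an amount that the background absorbs exactly. Each cluster therefore needs its own binary search, of order $\log\log n$ steps. Complete proofs of all statements are in the appendices.

\section{Conclusion}

In terms of solves, oracle tuning of KRR and KRR-RF has complexity $\Theta((\log\log n)^2)$, and adaptation to polynomial rates has complexity $\Theta(\log\log n)$. These are statements about order: we have not optimized constants and claim no speedup at moderate $n$. The upper bounds hold for fixed and random design, while the lower bounds are proved for fixed design. It remains open whether fits on subsamples can lower the count, and what the count is for other losses.

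\appendix

\section{Proofs of the Fixed-Design Upper Bounds}

The following facts follow by diagonalizing $G$. The functions $B$, $\RSS$, $\lambda N$ and $\lambda z^TH_\lambda z$ are nondecreasing. The functions $B/\lambda^2$, $N_*$ and $\hN$ are nonincreasing. Between neighboring grid points, $B$, $N_*$ and $\hN$ change by a factor at most $2$. Since $0\preceq H_\nu^2-H_\lambda^2\preceq2(H_\nu-H_\lambda)$ for $\nu\le\lambda$,
\begin{equation}\label{e:V}
V\le CN_*,\qquad V(\nu)-V(\lambda)\le C\{N_*(\nu)-N_*(\lambda)\}\quad(\nu\le\lambda).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:conc}]
Martingale differences satisfy $\|\sum_id_i\|_p^2\le(p-1)\sum_i\|d_i\|_p^2$ for $p\ge2$ \cite{Rio}. Let $X$ have independent centered entries with $\|X_i\|_{2p}\le s$, and let $A$ be symmetric. Applying the inequality once to linear and diagonal terms, and twice to off-diagonal terms, gives
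\begin{equation}\label{e:mom}
\|a^TX\|_p\le\sqrt p\,s\|a\|,\qquad \|X^TAX-\E X^TAX\|_p\le4ps^2\|A\|_F .
\end{equation}
Take $p=\log(10|\Lambda|/\delta)\le C\log n$. By Markov's inequality and a union bound, with probability at least $1-\delta$, each of the at most ten variables per grid point considered below is at most $\mathrm e$ times its $L^p$ norm.

Fix $\lambda\in\Lambda$. Write $H=H_\lambda$, $b=(I-H)\bff$, $e=(I-H)y$ and $h=1/(n\lambda)\le\log^{-2}n$. Then
\begin{equation}\label{e:exp}
\begin{aligned}
\RSS-\cE&=B+2b^T(I-H)\varepsilon-2\varepsilon^TH\varepsilon+\varepsilon^TH^2\varepsilon,\\
\Loss&=B-2b^TH\varepsilon+\varepsilon^TH^2\varepsilon .
\end{aligned}
\end{equation}
Let $A\in\{H,H^2\}$ and $d_A=\sum_iA_{ii}\sigma_i^2$, so that $d_{H^2}=V$. Since $0\preceq A\preceq G/\lambda$, we have $|A_{ij}|\le h$. Also $\sum_jA_{ij}^2\le1$ and $\|A\|_F^2\le N_*$. By \eqref{e:mom}, the linear terms in \eqref{e:exp} are $O(p^{3/2}\sqrt B)$, and
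\[
|\varepsilon^TA\varepsilon-d_A|\le Cp^3\sqrt{N_*},\qquad |z^TAz-\Tr A|\le Cp\sqrt{N_*}.
\]
This proves \eqref{e:N} and \eqref{e:R}, and shows that $N_*\le2\hN+Cp^2$.

\emph{General version.} We split $\widetilde e^TA\widetilde e-d_A$ into three parts. First,
$\E e_i^2-\sigma_i^2=b_i^2-2H_{ii}\sigma_i^2+\sum_jH_{ij}^2\sigma_j^2$, so
\[
\Big|\sum_iA_{ii}\E e_i^2-d_A\Big|\le hB+ChN .
\]
Second, $e=b+(I-H)\varepsilon$, so \eqref{e:mom} bounds $\sum_iA_{ii}(e_i^2-\E e_i^2)$ in $L^p$ by $Cp^3\sqrt{B+N}$. Third, $\|e_i\|_{2p}\le|b_i|+Cp^{3/2}$. Applying \eqref{e:mom} to $z$ given $\varepsilon$, and then Minkowski's inequality, gives
\[
\Big\|\sum_{i\ne j}A_{ij}z_iz_je_ie_j\Big\|_p
\le Cp\Big(\sum_{i,j}A_{ij}^2\|e_i\|_{2p}^2\|e_j\|_{2p}^2\Big)^{1/2}
\le CphB+Cp^4\sqrt{B+N}.
\]
Note that $ph\le C/\log n$ and $hN\le2w/\log n+Cp^2$.

\emph{Equal-variance version.} We have $\Tr(I-H_{\lambda_0})^2\ge n/2$ and $B(\lambda_0)\le B$. Applying \eqref{e:mom} to the numerator and denominator of $\widehat\sigma^2$ gives $|\widehat\sigma^2-\sigma_0^2|\le C(B/n+p^3/\sqrt n)$. Since $\Tr A\le\min\{nh,\sqrt{nN_*}\}$, also $z^TAz\le C\min\{n/\log^2n,\sqrt{nN_*}\}$. Hence
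\[
|\widetilde e^TA\widetilde e-d_A|\le CB/\log^2n+Cp^3\sqrt{N_*}.
\]

In both versions, \eqref{e:exp} now bounds the left side of \eqref{e:T} by
\[
C(B+w)/\log n+Cp^4\big(\sqrt B+w^{2/3}+p\big),
\]
where we used $\hN^{1/2}\le w^{2/3}$. By Young's inequality this is at most $\eta(B+w)+Cp^{12}/\eta^2$. Finally, $\eta^{-2}\le Cp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:path}]
Both sides are quadratic forms in $y$ that are diagonal in an eigenbasis of $G$. At an eigenvalue $t$, put $a=\lambda/(t+\lambda)\le b=\nu/(t+\nu)$. The weight on the right is $b^2-a^2$. The weight on the left is
\[
\frac{t(\nu-\lambda)^2}{(t+\lambda)(t+\nu)^2}=(b-a)\frac{\nu-\lambda}{t+\nu}\le(b-a)b\le b^2-a^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
\emph{Number of solves.} Consider a step from $\mu_j$ to $\mu_{j+1}$. Since $w\le\hN$, we have $\mu_{j+1}>\mu_j$. If $w(\mu_j)=\hN(\mu_j)^{3/4}$, then $2\le\hN(\mu_j)\le n+1$, and the step multiplies $\log\hN$ by at most $3/4$. Otherwise we are in the general version, where $\lambda\hN$ is nondecreasing. Then
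\[
\mu_{j+1}/\mu_j\ge\hN(\mu_j)/\hN(\mu_{j+1})\ge\sqrt{n\mu_j},
\]
so the step multiplies $\log(n\mu_j)$ by at least $3/2$. Each kind of step occurs $O(\log\log n)$ times. The algorithm thus makes $O(\log\log n+\eta^{-2})$ bisections, each with $O(\log\log n)$ solves.

Now work on the event of Proposition~\ref{p:conc}. By \eqref{e:N}, $\hN\le2N_*+Z$ and $N_*\le2\hN+2Z$. Fix $\lambda\in\Lambda$, and put
\[
S_*=1+B(\lambda)+N_*(\lambda),\qquad \Xi=\eta S_*+Z .
\]

\emph{Step 1: the threshold.} By \eqref{e:T}, $T+\eta w\ge\cE-Z$ on $\Lambda$. Let $\mu$ be the largest checkpoint not exceeding $\lambda$. By construction $\hN(\lambda)>w(\mu)/2$. Also $B(\mu)\le B(\lambda)$. Applying \eqref{e:T} at $\mu$ gives
\begin{equation}\label{e:thr}
-Z\le\widehat\cE-\cE\le(1+\eta)B(\lambda)+2\eta w(\mu)+Z\le B(\lambda)+C\Xi .
\end{equation}

\emph{Step 2: the scale.} If $\lambda\le\tl$, then $\hS\le\hN(\lambda)$. Otherwise the upper neighbor $\nu\le\lambda$ of $\tl$ is not accepted, so
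\[
\hN(\nu)<T(\nu)-\widehat\cE\le(1+\eta)B(\lambda)+\eta\hN(\nu)+2Z,
\]
and $\hS\le2\hN(\nu)$. This gives the first inequality below. The second follows from \eqref{e:T} because $\tl$ is accepted:
\begin{equation}\label{e:scale}
\hS\le C(S_*+Z),\qquad (1-\eta)B(\tl)\le\widehat\cE-\cE+2\hS+Z .
\end{equation}

\emph{Step 3: a good candidate.} We find $\nu\in\mathcal K$ with
\begin{equation}\label{e:cand}
B(\nu)+V(\nu)\le B(\lambda)+V(\lambda)+C\Xi,\qquad \hN(\nu)\le C(S_*+Z).
\end{equation}
If $\hS<\eta\hN(\lambda)$, take $\nu=\tl$. Then $\hS\le C\Xi$, and \eqref{e:cand} follows from \eqref{e:V}, \eqref{e:thr} and \eqref{e:scale}. Otherwise $i=\lceil\hN(\lambda)/(\eta\hS)\rceil\le\lceil\eta^{-2}\rceil$, and we take $\nu=\Loc(i\eta\hS)\le\lambda$. Then $B(\nu)\le B(\lambda)$ and $\hN(\nu)\le\hN(\lambda)+\eta\hS$. By \eqref{e:N} and \eqref{e:scale},
\[
N_*(\nu)-N_*(\lambda)\le\eta\hS+2\eta N_*(\nu)+2Z\le C\Xi,
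\]
and \eqref{e:V} gives \eqref{e:cand}.

\emph{Step 4: selection.} By the definition of $\hl$, \eqref{e:T} and \eqref{e:cand},
\[
\max\{\Loss(\hl),B(\hl)\}-\eta B(\hl)-Z
\le P(\hl)+\eta\hN(\hl)-\cE
\le P(\nu)+\eta\hN(\nu)-\cE\le\Loss(\lambda)+C\Xi .
\]
As $\Loss(\lambda)\le C(S_*+Z)$, we get $B(\hl)\le C(S_*+Z)$. All candidates have $\hN\le2\hS/\eta$. Therefore
\begin{equation}\label{e:final}
\Loss(\hl)\le\Loss(\lambda)+C\Xi,\qquad B(\hl)+N_*(\hl)\le C(S_*+Z)/\eta .
\end{equation}

\emph{Step 5: values off the grid.} Let $\lambda\le\lambda'\le(1+1/\log n)\lambda$. Then $S_*\le2S(\lambda')$, and
\[
\|(H_\lambda-H_{\lambda'})y\|\le\frac{\|H_\lambda(I-H_\lambda)y\|}{\log n}
\le\frac{2\sqrt{B(\lambda)}+\sqrt{\Loss(\lambda)}}{\log n}.
\]
Hence $\Loss(\lambda)\le\Loss(\lambda')+C\Xi$, and \eqref{e:final} gives (b). In case (a) we have $V=\sigma_0^2N_*$. So for large $n$, \eqref{e:T} implies $S_*\le C(\Loss(\lambda)+Z)$, and then $S_*\le C(\Loss(\lambda')+Z)$. This gives (a).
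\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}(a)]
Each step multiplies $\log(1/\mu_j)$ by at most $3/4$, or multiplies $\log(n\mu_j)$ by at least $3/2$. So there are $O(\log\log n)$ checkpoints, and there is only one bisection. For $\lambda\in\Lambda$, the largest checkpoint $\mu\le\lambda$ satisfies $\mu\ge\lambda^{4/3}$ and $\lambda\le\mu\sqrt{n\mu}$. Thus
\[
w(\mu)\le\hN(\lambda)+CN(\lambda^{4/3})^{3/4}+CZ .
\]
Insert this in the middle inequality of \eqref{e:thr}. Then \eqref{e:scale} bounds $S(\tl)$, and \eqref{e:T} bounds $\Loss(\tl)$. Rounding $\lambda$ to the grid costs a constant factor. On $\mathcal P(r,\gamma)$ we have $B(\lambda)\le n\lambda^{2r}$ and $N(\lambda^{4/3})^{3/4}\le\lambda^{-\gamma}$. Take $\lambda=n^{-1/(2r+\gamma)}$.
\end{proof}

\section{Proofs of the Lower Bounds}

In this appendix $L=\log_2n$, $p=q+2$, $m=2q+1$ and $t_x=2^{-x}$. Repeating a solve if necessary, we assume that the procedure makes exactly $q$ solves.

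\subsection{Reduction to a Moment Game}

Given $\lambda_1,\lambda_2,\dots$, let $Q_i(t)=\prod_{l\le i}(t+\lambda_l)$, and define
\[
\mathcal V_i=\{R/Q_i:\deg R\le i\},\qquad \mathcal W_i=\{R/Q_i^2:\deg R\le2i\},
\]
where $R$ is a polynomial. Let $\mathsf W$ be a finitely supported measure on $[0,\infty)$ whose values are symmetric $p\times p$ matrices. In the \emph{moment game} against $\mathsf W$, the player is first told $\int d\mathsf W$. In round $i=1,\dots,q$, the player names $\lambda_i>0$ and is told $\int\psi\,d\mathsf W$ for all $\psi\in\mathcal W_i$.

For a diagonal $G_0\succeq0$ and $\bff_0\in\R^n$, take independent $g_0\sim\mathsf N(\bff_0,I)$ and $g_1,\dots,g_{q+1}\sim\mathsf N(0,I)$. Let $\xi_l\in\R^p$ collect their $l$th coordinates, and set
\[
\mathsf W=\sum_{l\le n}\xi_l\xi_l^T\,\delta_{(G_0)_{ll}} .
\]
The next lemma is a rational analogue of the reduction of adaptive matrix--vector queries to block Krylov methods by Chewi et al.\ \cite{Chewi}.

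\begin{lemma}\label{l:red}
For every procedure there is a randomized strategy, which ends by naming $\varphi=(\varphi_0,\dots,\varphi_{q+1})\in\mathcal V_q^p$, with the following property for all $(G_0,\bff_0)$. Run the procedure on $G=UG_0U^T$ and $\bff=U\bff_0$, with $U$ Haar orthogonal. Then $(\lambda_1,\dots,\lambda_q,U^T\widehat\bff)$ has the law of $(\lambda_1,\dots,\lambda_q,\sum_a\varphi_a(G_0)g_a)$ in the game against $\mathsf W$.
\end{lemma}

\begin{proof}
We generate $U$ only as needed. Suppose that $U$ has been revealed on a subspace $F$, and that it is conditionally uniform among orthogonal extensions. Write $\Pi_F$ for the orthogonal projection onto $F$. For vectors $u,v$ determined by the past, the correct conditional laws are produced by
\[
Uu=U\Pi_Fu+\|\Pi_{F^\perp}u\|\,\zeta,\qquad
U^Tv=U^T\Pi_{UF}v+\|\Pi_{(UF)^\perp}v\|\frac{\Pi_{F^\perp}g}{\|\Pi_{F^\perp}g\|}.
\]
Here $\zeta$ is uniform on the unit sphere of $(UF)^\perp$, and $g$ is a fresh standard Gaussian vector. After either step we enlarge $F$, and the conditional uniformity persists.

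Start by revealing $y=Ug_0$. At the $i$th solve $(\lambda_i,v_i)$, reveal $U^Tv_i$ using $g_i$, and then the image under $U$ of $G_0(G_0+\lambda_iI)^{-1}U^Tv_i$. At the end reveal $U^T\widehat\bff$ using $g_{q+1}$.

By induction, after $i$ solves every vector of $F$ has the form $\sum_a\varphi_a(G_0)g_a$ with $\varphi_a\in\mathcal V_i$. The player stores such vectors through their coefficient functions, stores their images under $U$ explicitly, and draws each $\zeta$ privately. The two displayed steps need only inner products of vectors of this form. These are known to the player, because products of two elements of $\mathcal V_i$ lie in $\mathcal W_i$.
\end{proof}

A \emph{block at $x$} is a set of coordinates with eigenvalue $t_x$. Its \emph{Gram matrix} is the sum $W$ of $\xi_l\xi_l^T$ over the block. The $l$th coordinate of the output is $\xi_l^T\varphi(t_x)$. So a block without signal contributes $\varphi(t_x)^TW\varphi(t_x)$ to the squared error.

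A \emph{small block} has $p+1$ coordinates. Without signal, its Gram matrix $\Omega$ is Wishart, with density proportional to $\exp(-\Tr\Omega/2)$ on the positive definite cone. Translating the cone shows that
\begin{equation}\label{e:wish}
\PP(\Omega\succ\epsilon I)=\exp(-p\epsilon/2).
\end{equation}

With probability $1-o(1)$, all entries of $U$ and of $U\bff_0/\|\bff_0\|$ are $O(\sqrt{\log n/n})$. Hence the rotated instance is admissible with probability $1-o(1)$ whenever $\Tr G_0$ and $\|\bff_0\|^2/n$ are at most a fixed negative power of $n$.

\subsection{The Masking Principle}

A \emph{window} is an interval $I=[x_0-\ell,x_0+\ell]$, where $x_0$ is an integer and $\ell\ge\sqrt L$ is a multiple of $4$. A value $\lambda$ \emph{hits} $I$ if $\log_2(1/\lambda)\in I$. The \emph{core} of $I$ is the set of integers within $\ell/4$ of $x_0$. Its \emph{anchors} are the $2m+2$ integers whose distance from $x_0$ lies in $[\ell/2,\ell/2+m]$.

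\begin{lemma}\label{l:int}
Let $Q$ be a product of at most $m$ factors $t+\lambda_l$, with no $\lambda_l$ hitting $I$. There are numbers $c_{xs}$, indexed by core points $x$ and anchors $s$, such that $\psi(t_x)=\sum_sc_{xs}\psi(t_s)$ for every $\psi=R/Q$ with $\deg R\le m$. They satisfy
\begin{equation}\label{e:coef}
|c_{xs}|\le4^m\min\{1,t_s/t_x\},\qquad |c_{xs}-c_{x's}|\le2m\,4^m\,2^{-\ell/4}.
\end{equation}
\end{lemma}

\begin{proof}
Call a positive number low or high according as it is below or above $t_{x_0}$. Suppose $m_1$ of the $\lambda_l$ are low. Select $m_1$ anchors with low $t_s$ and $m+1-m_1$ anchors with high $t_s$. The other anchors get coefficient zero. Put $e_s(t)=1-t_s/t$ for low $t_s$, and $e_s(t)=1-t/t_s$ for high $t_s$. With $s,s'$ ranging over the selected anchors, define
\[
\chi_s(t)=\prod_{s'\ne s}e_{s'}(t)\prod_{\lambda_l\text{ low}}(1+\lambda_l/t)^{-1}\prod_{\lambda_l\text{ high}}(1+t/\lambda_l)^{-1}.
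\]
For high $t_s$ take the function $\chi_s(t)/\chi_s(t_s)$. For low $t_s$ take $(t_s/t)\chi_s(t)/\chi_s(t_s)$. Counting powers of $t$ shows that each has the form $R/Q$ with $\deg R\le m$. They are therefore the Lagrange basis at the $m+1$ selected anchors. Let $c_{xs}$ be their values at $t_x$.

At $t_s$, each of the at most $2m$ factors of $\chi_s$ has modulus at least $1/2$, so $|\chi_s(t_s)|\ge4^{-m}$. At $t_x$, each factor lies in $[1-2^{-\ell/4},1]$, so $\chi_s(t_x)\in[1-2m2^{-\ell/4},1]$. Finally, $t_s/t_x\le2^{-\ell/4}$ for low $t_s$. These three facts give \eqref{e:coef}.
\end{proof}

The \emph{transcript stopped at $I$} consists of everything up to the first $\lambda_i$ that hits $I$. It includes that value but not the answer to it.

\begin{lemma}\label{l:mask}
Fix a window $I$, invertible diagonal matrices $\Theta_s$ at its anchors, and two measures $\mathsf A,\mathsf A'$ of the above kind. Suppose that for all $\lambda_1,\dots,\lambda_q$ missing $I$ there are symmetric $\Delta_s$ with $\|\Delta_s\|\le\epsilon$ and
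\[
\int\psi\,d(\mathsf A'-\mathsf A)=\sum_s\psi(t_s)\Theta_s\Delta_s\Theta_s\qquad\text{for all }\psi\in\mathcal W_q .
\]
Let $\mathsf M=\sum_s\Theta_s\Omega_s\Theta_s\delta_{t_s}$, with independent copies $\Omega_s$ of $\Omega$. For any strategy, the transcripts stopped at $I$ in the games against $\mathsf A+\mathsf M$ and $\mathsf A'+\mathsf M$ are within $(2m+2)p\epsilon$ in total variation.
\end{lemma}

\begin{proof}
Condition on the player's randomness. Modify the strategy so that, from the moment it would hit $I$, it names a fixed value missing $I$. The stopped transcript is a function of the modified one. So we may assume that $I$ is never hit.

The functions $\psi_0=1$, $\psi_{2i-1}=1/(Q_{i-1}Q_i)$ and $\psi_{2i}=1/Q_i^2$ give nested bases of the spaces $\mathcal W_i$. The transcript is thus the list $o=(\int\psi_a\,d\mathsf W)_{a\le2q}$, and each $\psi_a$ is determined by earlier entries. For a fixed list $o$, consider the linear map
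\[
\mathsf Q_o:(\Omega_s)_s\longmapsto\Big(\sum_s\psi_a(t_s)\Theta_s\Omega_s\Theta_s\Big)_{a\le2q}.
\]
It is onto, since a nonzero element of $\mathcal W_q$ has at most $2q$ zeros. Under $\mathsf A$, the values of $(\Omega_s)$ that produce $o$ form an affine fiber $F_o$ of $\mathsf Q_o$. By hypothesis, under $\mathsf A'$ they form a translate $F_o-\Delta$ with all $\|\Delta_s\|\le\epsilon$.

Let $\pi\ge0$ be an integrable function of $(\Omega_s)$. Its image under the transcript map has density at $o$ equal to $\det(\mathsf Q_o\mathsf Q_o^T)^{-1/2}$ times the integral of $\pi$ over the fiber. Indeed, orthonormalize the scalar functionals in the order in which they are asked, and apply Fubini's theorem one answer at a time. Given the earlier answers, the next functional is fixed.

Now let $\pi$ be the joint Wishart density, put $\kappa=(m+1)p\epsilon$, and define
\[
\underline\pi=e^{-\kappa}\,\pi\,\mathbf 1\{\Omega_s\succ\epsilon I\text{ for all }s\}.
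\]
The form of the density gives $\pi(\cdot-\Delta)\ge\underline\pi$ whenever all $\|\Delta_s\|\le\epsilon$. So both transcript laws dominate the image of $\underline\pi$ under the transcript map for $\mathsf A$. By \eqref{e:wish}, that image has mass $e^{-2\kappa}\ge1-2\kappa$.
\end{proof}

A \emph{tree of windows} with integer ratio $b\ge24$ is a complete binary tree of depth $d$, built as follows. A node $v$ has a window $I_v$ with center $x_v$ and half-width $\ell_v$. Its children have half-width $\ell_v/b$ and centers $x_v+2\ell_v/b$ and $x_v+5\ell_v/b$. Their windows are disjoint and lie within $6\ell_v/b\le\ell_v/4$ of $x_v$.

\begin{lemma}\label{l:tree}
Let $\mathsf W$ depend on a uniformly random leaf $\theta$. Suppose that for each inner node $v$, the two laws of the transcript stopped at $I_v$, given that $\theta$ lies below the first or the second child, are within $\epsilon$ in total variation. Let $k'$ be the number of distinct values hitting the root window. Then
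\[
\PP(I_\theta\text{ is hit})\le\frac{1+\epsilon}2+\frac{\E k'}d .
\]
\end{lemma}

\begin{proof}
Let $I^i$ be the window of the ancestor of $\theta$ at depth $i$. Call $i<d$ lucky if $I^i$ is hit and the first value to hit it also hits $I^{i+1}$. That value is part of the stopped transcript, and the children's windows are disjoint. So $i$ is lucky with probability at most $(1+\epsilon)/2$. If $I_\theta$ is hit, every unlucky $i$ supplies a value hitting $I^i\setminus I^{i+1}$, and these sets are disjoint. Thus $d\,\mathbf 1\{I_\theta\text{ is hit}\}\le\#\{\text{lucky }i\}+k'$. Take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}

\emph{Construction.} Take $J=\lfloor(\log_2L)/24\rfloor$ trees with ratio $32$, depth $d=\lfloor(\log_2L)/20\rfloor$ and leaf half-width $\ell=4\lceil\sqrt L\rceil$. The roots have half-width $O(L^{3/4})$. Place them disjointly in $[L/4,L/2]$, in increasing order. Choose $c$ so that $k\le Jd/20$. Put
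\[
D_0=2^{\lceil L^{1/8}\rceil},\qquad D_j=D_{j-1}^6,\qquad\text{so that}\quad D_J\le2^{2L^{1/4}}.
\]
Draw independent uniform leaves $\theta_1,\dots,\theta_J$, and let $x_j^\pm=x_{\theta_j}\pm\ell/4$.

Under the null law $\PP_0$, we set $\bff_0=0$. The matrix $G_0$ has a small block at each integer of $[L/4,L/2]$. For each $j$ it has a further block of size $D_j$ at $x_j^+$, called cluster $j$. Its other eigenvalues vanish.

Under the alternative $\PP_j$, one coordinate $l_*$ of cluster $j$ is moved to $x_j^-$. The vector $\bff_0$ equals $D_{j-1}$ at $l_*$ and zero elsewhere. The rank is $n^{o(1)}$, $\Tr G_0\le n^{-1/4+o(1)}$ and $\|\bff_0\|^2=n^{o(1)}$. So the rotated instance is admissible with probability $1-o(1)$.

Under $\PP_j$, consider $\lambda=2^{-x_{\theta_j}}\in[\lambda_0,1]$. We have $B(\lambda)\le D_{j-1}^22^{-\ell/2}\le1$ and
\[
N(\lambda)\le(p+1)L+1+\sum_{1\le i<j}D_i+2^{-\ell/4}\sum_{i\ge j}D_i .
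\]
Hence $S(\lambda)\le4D_{j-1}$. Since $\E\Loss(\lambda)\le S(\lambda)$, Markov's inequality gives
\begin{equation}\label{e:orc}
\Loss(\lambda)+S(\lambda)\le LD_{j-1}\qquad\text{with probability }1-o(1).
\end{equation}

\emph{Moving a block is invisible.} Suppose a block with Gram matrix $W$ is moved from $x$ to $x'$ inside the core of one of our windows. Condition on everything except the small blocks at the anchors. Lemma~\ref{l:int}, with $Q=Q_q^2$, verifies the hypothesis of Lemma~\ref{l:mask} for $\Theta_s=I$ and $\Delta_s=(c_{x's}-c_{xs})W$. For each block that we move, Markov's inequality gives $\|W\|\le2^{L^{1/3}}$ with probability $1-o(1)$. In that case \eqref{e:coef} gives
\[
\|\Delta_s\|\le2m\,4^m\,2^{L^{1/3}-\sqrt L}\le2^{-\sqrt L/2}.
\]
So the move changes the law of the transcript stopped at that window by $o(1)$, uniformly over the windows.

\emph{Some leaf is missed.} Under $\PP_0$, changing $\theta_j$ from a leaf below one child of $v$ to a leaf below the other moves cluster $j$ inside the core of $I_v$. Lemma~\ref{l:tree} therefore applies to every tree with $\epsilon=o(1)$. The roots are disjoint, so for some $j$,
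\[
\PP_0(I_{\theta_j}\text{ is hit})\le\tfrac12+\frac k{Jd}+o(1)\le0.6 .
\]
Fix this $j$, and condition on the leaves. Starting from $\PP_j$, move $l_*$ back to $x_j^+$. This changes the probability of hitting $I_{\theta_j}$ by $o(1)$. The only remaining difference from $\PP_0$ is that $g_0$ has a mean of norm $D_{j-1}$ within cluster $j$.

The law of the cluster's Gram matrix does not depend on the direction of this mean. So we may give the mean independent entries $\pm D_{j-1}/\sqrt{D_j}$, as in Ingster's method \cite{IS}. The $\chi^2$ divergence of this mixture from the standard Gaussian law is
\[
\cosh(D_{j-1}^2/D_j)^{D_j}-1\le\exp\big(D_{j-1}^4/(2D_j)\big)-1=o(1).
\]
Thus $\PP_j(I_{\theta_j}\text{ is hit})\le0.6+o(1)$.

\emph{Missing the leaf is costly.} Under $\PP_j$, the following hold with probability $1-o(1)$. All small blocks have Gram matrix at least $L^{-2}I$, by \eqref{e:wish}. The rest of cluster $j$ has Gram matrix at least $(D_j/2)I$, by Chebyshev's inequality. Finally, $\|\xi_{l_*}\|\le2D_{j-1}$.

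Suppose in addition that $I_{\theta_j}$ is missed and that the squared error is at most $D_{j-1}^2/4$. The blocks without signal force $\|\varphi(t_s)\|\le LD_{j-1}$ at every anchor of $I_{\theta_j}$. They also force $\|\varphi(t_{x_j^+})\|^2\le D_{j-1}^2/D_j=o(1)$. Lemma~\ref{l:int}, with $Q=Q_q$, gives
\[
\|\varphi(t_{x_j^-})-\varphi(t_{x_j^+})\|\le(2m+2)\,2m\,4^m\,2^{-\sqrt L}LD_{j-1}=o(1).
\]
So the output at $l_*$ is $\xi_{l_*}^T\varphi(t_{x_j^-})=o(D_{j-1})$. The squared error at that coordinate is then $(1-o(1))D_{j-1}^2$, a contradiction.

The squared error therefore exceeds $D_{j-1}^2/4$ with probability at least $0.4-o(1)$. By Lemma~\ref{l:red}, the same holds for the procedure on the rotated instance. Compare with \eqref{e:orc}, and note that $D_{j-1}/(4L)\ge\exp((\log n)^{1/9})$ for large $n$. Averaging over the random instance yields an admissible one with the stated property. \qed

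\subsection{Proof of Theorem~\ref{th:rate}(b)}

\emph{Construction.} Shrink $[r_1,r_2]$ and choose $\varpi\in(0,\gamma]$ so that $r$ and $2r$ stay at distance at least $\varpi$ from the integers for $r\in[r_1,r_2]$. Use one tree, with ratio $b=\lceil400/\varpi\rceil$, depth $d=10k$ and leaf half-width $\ell=4\lfloor c_1Lb^{-d}/4\rfloor$. Take $c_1\le\gamma/12$ so small that the root window fits in $[L/(2r_2+\gamma),L/(2r_1+\gamma)]$. It contains at most $L$ integers, all at least $L/3$. For small $c$, we have $\ell\ge\sqrt L$ and $\varpi\ell/8\ge c^kL$.

Define $r_v\in[r_1,r_2]$ by $(2r_v+\gamma)x_v=L$. This exponent decreases down the tree. Draw a uniform leaf $\theta$. For an integer $x$ in the root window, let $v(x)$ be the deepest node on the path to $\theta$ whose window contains $x$, and put
\begin{equation}\label{e:tau}
\tau_x^2=n\,t_x^{2r_{v(x)}}/L^2=2^{\gamma x_{v(x)}-2r_{v(x)}(x-x_{v(x)})}/L^2\ge1 .
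\end{equation}
At each such $x$ place two blocks. The first is a small block, on which $\bff_0$ has i.i.d.\ $\mathsf N(0,\tau_x^2-1)$ entries. Its Gram matrix is $\Theta_x\Omega_x\Theta_x$, where $\Theta_x=\operatorname{diag}(\tau_x,1,\dots,1)$ and the $\Omega_x$ are independent copies of $\Omega$. The second is a large block of size $\lceil t_x^{-\gamma}/L^2\rceil$ without signal. The other eigenvalues and coordinates of $\bff_0$ vanish.

The total size of the blocks is $o(n)$. Since $t/(t+\lambda)\le(t/\lambda)^\gamma$, we have $N(\lambda)\le\lambda^{-\gamma}$. Since $r_\theta\le r_{v(x)}$, we have $\E\|G_0^{-r_\theta}\bff_0\|^2\le n(p+1)/L=o(n)$. Also $\Tr G_0\le n^{-(1-\gamma)/3}$, and every eigenvalue is at most $n^{-1/3}$. Hence the rotated instance lies in $\mathcal P(r_\theta,\gamma)$ with probability $1-o(1)$.

\emph{Masking.} Fix an inner node $v$ and two leaves below it. Their values of $\tau_x$ differ only where $|x-x_v|\le6\ell_v/b$. Put $\bar\tau_x=\sqrt n\,t_x^{r_v}/L$. For both leaves, $\tau_s=\bar\tau_s$ at the anchors of $I_v$. By \eqref{e:tau}, $\tau_x\le2^{21\ell_v/b}\bar\tau_x$ wherever the two differ.

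Condition on everything except the $\Omega_s$ at the anchors. With probability $1-o(1)$, all other $\|\Omega_x\|\le L^2$. The difference $\mathsf A'-\mathsf A$ then vanishes outside its first row and column. At $t_x$, its entries are at most $L^22^{42\ell_v/b}\bar\tau_x^{\,i}$ in modulus, where $i=2$ for the corner entry and $i=1$ for the others.

We define $\Delta_s$ entry by entry. Let $a=\lfloor ir_v\rfloor\in\{0,1\}$. For $\psi\in\mathcal W_q$, Lemma~\ref{l:int} applies to $t^a\psi$ because $m=2q+1$. It gives
\[
\psi(t_x)=\sum_sc_{xs}(t_s/t_x)^a\,\psi(t_s).
\]
So an entry at $t_x$ is reproduced by multiplying it by $c_{xs}(t_s/t_x)^a/\bar\tau_s^{\,i}$ and adding the result to the same entry of $\Delta_s$. The ratio $u=t_s/t_x$ is at least $2^{\ell_v/4}$ or at most $2^{-\ell_v/4}$, and $ir_v-a\in[\varpi,1-\varpi]$. Hence \eqref{e:coef} gives
\[
|c_{xs}|\,u^a(\bar\tau_x/\bar\tau_s)^i\le4^m\min\{1,u\}\,u^{a-ir_v}\le4^m2^{-\varpi\ell_v/4}.
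\]
Summing over $x$ and using $42/b\le\varpi/8$, we obtain $\|\Delta_s\|\le pL^34^m2^{-\varpi\sqrt L/8}$. Lemmas \ref{l:mask} and \ref{l:tree} show that $I_\theta$ is hit with probability at most $0.6+o(1)$.

\emph{Missing the leaf is costly.} With probability $1-o(1)$, every $\Omega_x\succeq L^{-2}I$, the noise on every small block has norm at most $L$, and every large block has Gram matrix at least half its size times $I$. Suppose also that $I_\theta$ is missed and that the squared error is at most $Y=2^{\gamma x_\theta+\varpi\ell/8}$.

Let $x\in I_\theta$ with $x\le x_\theta-\ell/4$. Then $\tau_x^2\ge Y2^{\varpi\ell/8}/L^2$. On the small block at $x$, the output is within $\sqrt Y+L$ of $g_0$. Hence $\tau_x|\varphi_0(t_x)-1|/L\le\sqrt Y+L$, and so $\varphi_0(t_x)=1+o(1)$.

Let $x\in I_\theta$ with $x\ge x_\theta+\ell/4$. The large block at $x$ has size at least $Y2^{\varpi\ell/8}/L^2$, and so $\varphi_0(t_x)=o(1)$.

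In particular, $|\varphi_0|\le2$ at all anchors of $I_\theta$. By \eqref{e:coef}, the values of $\varphi_0$ at the two ends of the core then differ by $o(1)$. This is a contradiction. So the squared error exceeds $Y\ge n^{c^k}n^{\gamma/(2r_\theta+\gamma)}$ with probability at least $0.4-o(1)$. Lemma~\ref{l:red} and averaging finish the proof. \qed

\section{Proofs for Random Design}

We use the following consequence of the operator Bernstein inequality \cite{Minsker}. Let $a_1,\dots,a_m$ be i.i.d.\ vectors in a separable Hilbert space, with $\|a_i\|\le1$, second moment operator $\Sigma$ and empirical second moment $\widehat\Sigma$. Let $\nu\in[1/n,1]$, and suppose $\|(\Sigma+\nu I)^{-1/2}a_i\|^2\le F'$, where $F'\ge1$ and $m\ge F'\log n$. Then, with probability at least $1-1/n$,
\begin{equation}\label{e:bern}
\|(\Sigma+\nu I)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\nu I)^{-1/2}\|\le C\sqrt{F'\log n/m}.
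\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:pop}]
Let $\Sigma=\E\widehat\Sigma$ and $\|u\|_\nu^2=u^T(\Sigma+\nu I)u$. Apply \eqref{e:bern} with $m=n$, $\nu=\lambda_0$ and $F'=1/\lambda_0$. It gives, for all $u,v$,
\begin{equation}\label{e:cov}
|u^T(\widehat\Sigma-\Sigma)v|\le C(\log n)^{-1/2}\|u\|_{\lambda_0}\|v\|_{\lambda_0}.
\end{equation}
In particular, $\Sigma+\nu I\preceq2(\widehat\Sigma+\nu I)$ for all $\nu\ge\lambda_0$.

Let $\bar u=(\Sigma+\lambda I)^{-1}\E[f_\rho\phi_M]$ and $b=\bar u^T\phi_M-f_\rho$, so that $\|b\|_\rho^2=\mathcal B(\lambda)$. The normal equations give
\[
u_\lambda-\bar u=(\widehat\Sigma+\lambda I)^{-1}(\zeta-\xi),\qquad
\zeta=\frac1n\sum_i\varepsilon_i\phi_M(x_i),\qquad
\xi=\frac1n\sum_ib(x_i)\phi_M(x_i)-\E[b\phi_M].
\]
By independence,
\[
\E\|(\Sigma+\lambda_0I)^{-1/2}\xi\|^2\le\frac{\mathcal B(\lambda)}{\log^2n},\qquad
\E\|(\Sigma+\lambda I)^{-1/2}\zeta\|^2\le\frac{C\mathcal N_M(\lambda)}n .
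\]
Also $\E\frac1n\sum_ib(x_i)^2=\mathcal B(\lambda)$. Concavity of the trace functional gives $\E N(\nu)\le\mathcal N_M(\nu)$ for $\nu\in\{\lambda,\lambda^{4/3}\}$. Intersect the five corresponding Markov events, each at level $\delta$, with \eqref{e:cov} and the event of Proposition~\ref{p:conc}. The intersection has probability at least $1-7\delta$.

On it, $\|u_\lambda-\bar u\|_\lambda^2$ and $\|f_\lambda-f_\rho\|_\rho^2$ are at most $C\mathcal S(\lambda)/\delta$. The same identity with $\zeta=0$ describes the fit to noiseless responses, and gives $S(\lambda)\le Cn\mathcal S(\lambda)/\delta$.

Put $Y=\mathcal S(\lambda)/\delta+Z/n$ and $g=u_{\hl}-u_\lambda$. Inequality \eqref{e:R} extends off the grid by monotonicity. With Proposition~\ref{p:path} and \eqref{e:final}, it gives $\|g\|_{\lambda_0}^2\le CY/\eta$. Expanding the squares,
\[
\|f_{\hl}-f_\rho\|_\rho^2-\|f_\lambda-f_\rho\|_\rho^2
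=\frac{\Loss(\hl)-\Loss(\lambda)}n+g^T(\Sigma-\widehat\Sigma)(g+2u_\lambda-2\bar u)-2g^T\xi .
\]
The last two terms are at most $C(\log n)^{-1/2}Y/\eta\le C\eta Y$. Theorem~\ref{th:up}(b) bounds the first term. For the fast rule, argue in the same way with Theorem~\ref{th:rate}(a) in place of \eqref{e:final} and Theorem~\ref{th:up}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\lambda=n^{-1/(2r+\gamma)}$, which lies in $[\lambda_0,1]$ for large $n$. Concavity gives $\E\mathcal N_M\le\mathcal N$. For fixed $\delta$, the term $Z/n$ is negligible because $\gamma>0$. It remains to show that $\mathcal B(\lambda)=O_\PP(\lambda^{2r})$. We follow the interpolation argument of \cite{RR17}.

Since $\beta\ge\alpha$, \eqref{e:bern} applied to the features gives $L_K+\lambda I\preceq2(L_M+\lambda I)$ with probability at least $1-1/n$. If $r\le1/2$, it follows that
\[
\mathcal B(\lambda)\le\lambda\langle f_\rho,(L_M+\lambda I)^{-1}f_\rho\rangle\le2R^2\lambda^{2r}.
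\]
If $r>1/2$, put $v=(L_K+\lambda I)^{-1}f_\rho$. The resolvent identity gives
\[
\mathcal B(\lambda)\le2R^2\lambda^{2r}+4\lambda\|(L_K+\lambda I)^{-1/2}(L_K-L_M)v\|_\rho^2 .
\]
Write $\phi_\omega=\phi(\cdot,\omega)$ and $\Gamma=\E[\|(L_K+\lambda I)^{-1/2}\phi_\omega\|_\rho^2\,\phi_\omega\otimes\phi_\omega]$. The last term above has mean at most $4\lambda\langle v,\Gamma v\rangle/M$. We have $\|\Gamma\|\le\mathcal N(\lambda)$ and $\Gamma\preceq F\lambda^{-\alpha}L_K$. Operator monotonicity of $t^{2-2r}$ then gives
\[
\Gamma\preceq\mathcal N(\lambda)^{2r-1}(F\lambda^{-\alpha}L_K)^{2-2r}.
\]
As $\|L_K^{1-r}v\|_\rho\le R$, that mean is $O(\lambda^{2r-\beta}/M)=O(\lambda^{2r})$.
\end{proof}

\end{document}
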